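# Reducing a Well-Conditioned Second Order Singular Difference Equation to Strangeness-Free Form Can Cost Half of the Digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stable a reduction to strangeness-free form can be for square, linear, time-varying singular difference equations (SiDEs) of second order. The equation is assumed to define an invertible operator on $\ell^2(\mathbb Z)$ whose inverse uses a bounded number of future values of the inhomogeneity. For every such equation and all block sizes, we prove a lower bound that ties the error of an approximate reduction to the growth factor of the resulting recursion. For small errors the bound is attained up to powers of the condition number, with constants independent of the dimension and of the index. In a normwise model with unit roundoff $u$, the best accuracy of a reduction that keeps all hidden constraints is therefore of order $\sqrt u$ in the worst case. This already occurs for an orthogonal system with two unknowns and constant coefficients. First order systems suffer no such loss, and the exponent $1/2$ does not deteriorate for any fixed higher order.

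## 1. Introduction

We consider SiDEs
$$
(Lx)(n):=A_nx(n+2)+B_nx(n+1)+C_nx(n)=f(n),\qquad n\in\mathbb Z, \tag{1.1}
$$
with bounded coefficients in $\mathbb R^{d,d}$. Index reduction combines shifted copies of (1.1) into a *strangeness-free* system
$$
(\hat Lx)(n):=\begin{bmatrix}\hat A_{n,1}&\hat B_{n,1}&\hat C_{n,1}\\0&\hat B_{n,2}&\hat C_{n,2}\\0&0&\hat C_{n,3}\end{bmatrix}\begin{bmatrix}x(n+2)\\x(n+1)\\x(n)\end{bmatrix}=(Uf)(n). \tag{1.2}
$$
Its block rows have sizes $\hat r_2,\hat r_1,\hat r_0$ with sum $d$. The right hand side is a linear function of $f(n),\dots,f(n+\ell)$ for some $\ell$. Finally, the first of the two matrices
$$
E_n:=\begin{bmatrix}\hat A_{n-2,1}\\ \hat B_{n-1,2}\\ \hat C_{n,3}\end{bmatrix},\qquad F_n:=\begin{bmatrix}\hat B_{n-2,1}\\ \hat C_{n-1,2}\\ 0\end{bmatrix}
$$
is nonsingular for every $n$. Thus (1.2) displays constraints explicitly and can be solved by a forward recursion.

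Such forms were derived by Mehrmann and Shi [12] for high order continuous-time systems and by Brüll [3] for first order SiDEs. They are also the starting point of the stability theory in [11]. Linh and Ha [10] gave two reduction algorithms for second order SiDEs. They point out that their first algorithm involves non-orthogonal eliminations, and they propose the second, based on difference arrays, as the numerically stable alternative.

The aim of this article is to find the limit of that approach. We show that the form (1.2) itself can be unstable, whichever algorithm produces it. For well-posed systems (Definition 2.2) our results are as follows.

* Two singular values of the solution operator give lower bounds for the error and the growth factor of every exact or approximate reduction (Theorem 3.2).
* For small errors these bounds are attained, for every system and all admissible block sizes, up to powers of the condition number of $L$ (Theorem 4.4).
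* In the worst case, a reduction that keeps all hidden constraints loses half of the digits. For constant coefficients, the worst-case number of constraints that must be given up to avoid this is exactly $\lfloor d/2\rfloor$ (Corollaries 3.3, 4.5 and 4.6).

The closest earlier work concerns constant coefficients. There (1.2) is a row reduced matrix polynomial, and its row orders are the partial indices of a Wiener–Hopf factorization. Gohberg and Krein [5] and Bojarski [2] proved that partial indices are stable exactly when they differ by at most one; see [14] for related results on minimal bases. Example 2.1 is an orthogonal variant of the standard example of that theory, so the blow-up of its *exact* form is classical.

Trading a perturbation against a condition number follows Davies [4], whose $\sqrt u$ conjecture on approximate diagonalization was proved in [1]. Raising small pivots or singular values is known from Gaussian elimination without pivoting [6, 8]; see also the smoothed analysis in [13]. We are not aware of earlier matching bounds for index reduction. Here the perturbation must work at infinitely many times simultaneously, and must preserve the order, the number of degrees of freedom and the finiteness of the look-ahead.

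The paper is organized as follows. Section 2 contains an example and the notation. The lower bound is proved in Section 3 and the matching construction in Section 4. Section 5 treats higher order.

## 2. Preliminaries

We begin with an example that shows the difficulty.

**Example 2.1.** Let $0<\varepsilon_n<1$ and $c_n=(1-\varepsilon_n^2)^{1/2}$, and consider
$$
c_{n+1}x_1(n+2)-\varepsilon_{n+1}x_2(n+1)=f_1(n),\qquad \varepsilon_nx_1(n+1)+c_nx_2(n)=f_2(n). \tag{2.1}
$$
The pair $(f_1(n-1),f_2(n))$ is a rotation of $(x_1(n+1),x_2(n))$. Hence $L$ is orthogonal, and
$$
x_1(n+1)=c_nf_1(n-1)+\varepsilon_nf_2(n),\qquad x_2(n)=-\varepsilon_nf_1(n-1)+c_nf_2(n). \tag{2.2}
$$
The constant rank assumptions of [10] hold, and the strangeness-index is one. Up to left equivalence, both algorithms of [10] return
$$
x_2(n+1)=c_{n+1}f_2(n+1)-\varepsilon_{n+1}f_1(n),\qquad \varepsilon_nx_1(n+1)+c_nx_2(n)=f_2(n). \tag{2.3}
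$$
This recursion multiplies a rounding error in $x_2(n)$ by $c_n/\varepsilon_n$. Treating $\varepsilon_n$ as zero avoids the amplification, but commits an error of order $\varepsilon_n$.

All norms are Euclidean norms, $\ell^2$ norms, or the induced operator norms. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$.

Let $\ell^2=\ell^2(\mathbb Z,\mathbb R^d)$, and let $P_n$ be the orthogonal projection onto the space $\ell^2_n$ of sequences that vanish before time $n$. The sequence $e_nw$ has the value $w$ at time $n$ and is zero elsewhere. We put $[x]_n=(x(n),x(n+1))$.

A block matrix $M=(M_{n,m})$ has *look-ahead* $a$ if $M_{n,m}=0$ for $m>n+a$. It is *causal* if it has look-ahead $0$, and *strictly causal* if it has look-ahead $-1$. It is a *difference operator of order $k$* if $M_{n,m}=0$ unless $n\le m\le n+k$. An operator with $b$ nonzero block diagonals has norm at most $b\sup\|M_{n,m}\|$.

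**Definition 2.2.** A difference operator $L$ is *well-posed* if it is bounded and invertible on $\ell^2$ and $L^{-1}$ has some finite look-ahead $a\ge0$. We write $\operatorname{cond}(L)=\|L\|\,\|L^{-1}\|$.

For constant coefficients, this means that $\det(Az^2+Bz+C)\ne0$ for $|z|\ge1$. The index is not restricted. We work on $\mathbb Z$ to keep initial values out of the norms. Since reductions use only forward shifts, they restrict to every half-line.

If $L$ is well-posed, then $x=L^{-1}Lx$ holds for every sequence $x$ that vanishes in the far past, because all sums involved are finite. In particular,
$$
\mathcal V_n:=\{x\in\ell^2_n:\ P_nLx=0\}
$$
contains all solutions of the homogeneous equation on $[n,\infty)$. We introduce the maps
$$
H_n:\mathcal V_n\to\mathbb R^d,\quad x\mapsto x(n),\qquad\quad G_n:\ker P_n\to\mathbb R^d,\quad f\mapsto (L^{-1}f)(n).
$$
Thus $G_n$ describes how $x(n)$ depends on the past of $f$. Our bounds are expressed through
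$$
s_i(n):=\sigma_i(G_n),\qquad \overline s_i:=\sup_ns_i(n),\qquad \underline s_i:=\inf_ns_i(n),
$$
with the convention $s_i(n)=1$ for $i\le0$.

**Lemma 2.3.** *Let $L$ be a bounded, invertible difference operator of order $k$.*

i) *The map $P_nL:\ell^2_n\to\ell^2_n$ has the right inverse $P_nL^{-1}$. Its Fredholm index $r=\dim\mathcal V_n\le kd$ does not depend on $n$. It is unchanged by perturbations of order $k$ and of norm less than $1/\|L^{-1}\|$.*

ii) *Let $k=2$, $\|L\|=1$ and $\kappa=\operatorname{cond}(L)$. For $x\in\mathcal V_n$, the sequence $Lx$ is supported in $\{n-2,n-1\}$, and*
$$
\|Lx\|\le\|[x]_n\|,\qquad \|x\|\le\kappa\|[x]_n\|. \tag{2.4}
$$
*Moreover, $\sigma_i(H_n)\le s_i(n)\le\kappa\,\sigma_i(H_n)$ for $i\ge1$.*

*Proof.* i) The right inverse comes from $P_nL=P_nLP_n$. The operator $L$ maps $\mathcal V_n$ injectively to sequences supported in $[n-k,n-1]$, so $r\le kd$. Passing from $n$ to $n+1$ deletes $d$ rows and $d$ columns, which preserves the index. The segment from $L$ to the perturbed operator consists of invertible operators of order $k$. Their truncations are all Fredholm, so the index is constant along it.

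ii) The two remaining values of $Lx$ arise by applying a submatrix of $L$ to $[x]_n$. This gives (2.4). The last claim follows from $H_n=G_nL$ on $\mathcal V_n$ and $G_n=H_nP_nL^{-1}$ on $\ker P_n$. ∎

We call $r$ the number of *degrees of freedom* of $L$.

## 3. A lower bound for second order SiDEs

In Sections 3 and 4, unless stated otherwise, $L$ is a well-posed operator (1.1) with $\|L\|=1$ and $\kappa=\operatorname{cond}(L)$, and $L^{-1}$ has look-ahead $a$. The following notion covers exact reductions as well as those based on numerical rank decisions or other approximations.

**Definition 3.1.** A *reduction* of $L$ is any strangeness-free system (1.2) in which $U$ is a difference operator of finite order. For finitely supported $f$, let $\hat x$ be its unique solution that vanishes in the far past.

* The *error* of the reduction is $\sup_{f\neq0}\|\hat x-L^{-1}f\|/\|f\|$.
* Its *defect* is $2\hat r_2+\hat r_1-r$. It is *complete* if the defect is zero.
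* Its *growth factor* is $\rho=\sup_n\rho_n$, where
$$
\rho_n:=\big\|E_n^{-1}[\,E_n\ \ F_n\,]\big\|=\big(1+\|E_n^{-1}F_n\|^2\big)^{1/2}.
$$

System (1.2) has $2\hat r_2+\hat r_1$ degrees of freedom, so the defect counts the constraints on initial values that have been lost. A form with the same solutions as (1.1) on a half-line is complete.

The recursion defined by (1.2) reads $x(n)=-E_n^{-1}F_nx(n-1)+\cdots$. Hence $\rho_n$ measures the amplification of a rounding error in a single step. It is invariant under left equivalence. If $\hat L$ is well-posed, then $[E_n\ F_n]$ and $E_n^{-1}$ are submatrices of $\hat L$ and $\hat L^{-1}$, so that $\rho\le\operatorname{cond}(\hat L)$.

For a reduction with error $\eta$ and a unit roundoff $u$, we measure accuracy by $\eta+u\rho$. Our upper bounds will hold for the larger quantity $\eta+u\operatorname{cond}(\hat L)$.

**Theorem 3.2.** *Every reduction of $L$ with error at most $\eta<1$ has nonnegative defect and satisfies, for all $n$,*
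$$
s_{d-\hat r_0+1}(n)\le\eta,\qquad\quad \rho_{n+1}\,\big(s_{r-\hat r_2}(n)+\eta\big)\ge1-\eta. \tag{3.1}
$$

*Proof.* Let $f$ be finitely supported and vanish from time $n$ on. The same is true of $Uf$, so
$$
\hat C_{n,3}\hat x(n)=0,\qquad \hat B_{n,2}\hat x(n+1)+\hat C_{n,2}\hat x(n)=0,\qquad \hat C_{n+1,3}\hat x(n+1)=0. \tag{3.2}
$$
The map $f\mapsto\hat x(n)$ therefore has rank at most $d-\hat r_0$. It is within $\eta$ of $G_n$, which proves the first inequality.

Now let $f$ range over the $r$-dimensional space $L\mathcal V_n$. By (2.4),
$$
\|[\hat x]_n\|\ge\|[L^{-1}f]_n\|-\eta\|f\|\ge(1-\eta)\|f\|.
$$
Thus $f\mapsto[\hat x]_n$ is injective. The solutions of (3.2) form a space of dimension $2\hat r_2+\hat r_1$, so the defect is nonnegative.

If $r\le\hat r_2$, the second inequality follows from $\rho_{n+1}\ge1$. Otherwise, impose on $f\in L\mathcal V_n$ the $\hat r_2$ linear conditions
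$$
\hat A_{n-1,1}\hat x(n+1)+\hat B_{n-1,1}\hat x(n)=0.
$$
They leave a subspace of dimension at least $r-\hat r_2$. By the minimax principle, it contains a unit vector $f$ with $\|G_nf\|\le s_{r-\hat r_2}(n)$. Together with (3.2), the conditions give $E_{n+1}\hat x(n+1)+F_{n+1}\hat x(n)=0$. Consequently,
$$
1-\eta\le\|[\hat x]_n\|\le\rho_{n+1}\|\hat x(n)\|\le\rho_{n+1}\big(s_{r-\hat r_2}(n)+\eta\big).\qquad∎
$$

For Example 2.1, formula (2.2) gives $r=2$, $s_1(n)=1$ and $s_2(n)=\varepsilon_n$. The form (2.3) has $\rho_{n+1}=1/\varepsilon_n$, so it attains the second bound in (3.1). If $\inf\varepsilon_n=0$, then every complete reduction with error zero has $\rho=\infty$.

**Corollary 3.3.** *Let $d\ge2$ and $0<u<1$. There is a well-posed SiDE (1.1) with constant coefficients, strangeness-index one and $\operatorname{cond}(L)=1$ such that every reduction with defect less than $\lfloor d/2\rfloor$ and error $\eta$ satisfies*
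$$
\eta+u\rho\ge\sqrt u-u.
$$

*Proof.* Take $p=\lfloor d/2\rfloor$ copies of (2.1) with $\varepsilon_n=\varepsilon=\sqrt u$. If $d$ is odd, add the equation $x_d(n+1)=f_d(n)$. Then $r=d$, and $s_i(n)=\varepsilon$ for $d-p<i\le d$.

There is nothing to prove if $\eta\ge\varepsilon$. Otherwise (3.1) forces $\hat r_0=0$. The defect is then $\hat r_2<p$, so $\rho\ge(1-\eta)/(\varepsilon+\eta)$. Hence
$$
\eta+u\rho\ge(1-\varepsilon)\Big(\eta+\frac{\varepsilon^2}{\varepsilon+\eta}\Big)\ge(1-\varepsilon)\varepsilon.\qquad∎
$$

With varying coefficients, keeping a single constraint can already be too much.

**Example 3.4.** Let $c,\varepsilon>0$ with $c^2+\varepsilon^2=1$, and let $x(n)\in\mathbb R^d$ satisfy
$$
c\,x(n+2)+\varepsilon x(n+1)=f(n)\ \ (n\text{ even}),\qquad -\varepsilon x(n+1)+c\,x(n)=f(n)\ \ (n\text{ odd}).
$$
Again $L$ is orthogonal and $r=d$. For odd $n$ we have $x(n)=\varepsilon f(n-1)+cf(n)$, so $s_1(n)=\dots=s_d(n)=\varepsilon$. Every reduction with $\hat r_2<d$ and error $\eta<1$ therefore has $\rho\ge(1-\eta)/(\varepsilon+\eta)$.

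## 4. Optimal reduction of second order SiDEs

We now show that (3.1) is essentially the only obstruction. Fix block sizes $\hat r_2,\hat r_1,\hat r_0\ge0$ with sum $d$, and put
$$
i:=r-\hat r_2,\qquad j:=d-\hat r_0.
$$
The defect is $j-i$. We first construct an exact reduction when the singular values are favourable. Afterwards we perturb $L$ to make them so.

**Lemma 4.1.** *Let $0<\tau\le1/(2\kappa)$. Suppose that every $H_n$ has rank at most $j$ and at least $i$ singular values $\ge\tau$. Then there is a well-posed strangeness-free operator $\hat L=UL$ with the given block sizes, such that $U$ has order $a+2$ and*
$$
\operatorname{cond}(\hat L)\lesssim\kappa^2/\tau.
$$
*If $i=j$, then $U^{-1}$ is a difference operator of order two.*

*Proof.* **Step 1: enlarging the solution spaces.** Let $j_n$ be the rank of $H_n$ and $i_n$ the number of its singular values $\ge\tau$. Let $N_n\subset\mathbb R^d$ be spanned by the left singular vectors with singular values in $(0,\tau)$. Put $\mathcal W_n=\mathcal V_n+e_nN_n$. These spaces have three properties.

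(a) $\dim\mathcal W_n=r+j_n-i_n$, and $\|x\|\le3\kappa\|[x]_n\|$ for $x\in\mathcal W_n$.

(b) The values $x(n)$ with $x\in\mathcal W_n$ form $\operatorname{range}H_n$. Each $w$ in this range is attained with $\|x\|\le2\|w\|/\tau$.

(c) $P_{n+1}\mathcal W_n\subset\mathcal V_{n+1}\subset\mathcal W_{n+1}$.

For (a), write $x=v+e_nw$ with $v\in\mathcal V_n$ and $w\in N_n$. The component of $v(n)$ in $N_n$ has norm at most $\tau\|v\|$, and the remaining components of $[v]_n$ and $[x]_n$ agree. By (2.4), $\|v\|\le\kappa\|[x]_n\|+\|v\|/2$, so $\|v\|\le2\kappa\|[x]_n\|$. Thus the sum is direct. Since $x$ and $v$ agree after time $n$, the estimate follows. For (b), split $w$ into its components in $N_n$ and $N_n^\perp$. Property (c) is immediate.

**Step 2: choosing the rows.** We identify a row of a matrix with a sequence. Let $\mathcal A[n,m]$ consist of the sequences that are supported in $[n,m]$ and orthogonal to $\mathcal W_n$. By (c), this space grows with the interval.

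Each $\phi\in\mathcal A[n,m]$ is a combination of the rows of $L$ at times $n,\dots,m+a$. Indeed, $y=L^{-T}\phi$ vanishes after time $m+a$, and $\langle y,f\rangle=\langle\phi,P_nL^{-1}f\rangle=0$ for $f\in\ker P_n$.

With $\ominus$ denoting the orthogonal complement, define
$$
\begin{aligned}
\mathcal K^0_n&=\mathcal A[n,n],\\
\mathcal K^1_n&=\mathcal A[n-1,n]\ominus(\mathcal K^0_{n-1}\oplus\mathcal K^0_n),\\
\mathcal K^2_n&=\mathcal A[n-2,n]\ominus(\mathcal A[n-2,n-1]+\mathcal A[n-1,n]).
\end{aligned}
$$
We claim that $(\phi^0,\phi^1,\phi^2)\mapsto(\phi^0+\phi^1+\phi^2)(n)$ maps $\mathcal K^0_n\times\mathcal K^1_n\times\mathcal K^2_n$ bijectively onto $\mathbb R^d$.

By (a), $x(n)$ is a linear function of $[x]_{n-2}$ on $\mathcal W_{n-2}$. Hence evaluation at $n$ maps $\mathcal A[n-2,n]$ onto $\mathbb R^d$. Its kernel is $\mathcal A[n-2,n-1]$, which together with the three spaces spans $\mathcal A[n-2,n]$. This proves surjectivity. If the sum vanishes at $n$, then it lies in this kernel, so $\phi^2=0$. Then $\phi^0+\phi^1\in\mathcal K^0_{n-1}$, so $\phi^0=\phi^1=0$.

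List orthonormal bases of $\mathcal K^0_n,\mathcal K^1_n,\mathcal K^2_n$ in this order. This gives $d$ rows. By (a) and (b),
$$
\dim\mathcal K_n^0=d-j_n\ge\hat r_0,
$$
$$
\dim(\mathcal K^0_n\oplus\mathcal K^1_n)=(2d-\dim\mathcal W_{n-1})-(d-j_{n-1})=d-r+i_{n-1}\ge\hat r_0+\hat r_1.
$$
We may therefore use the first $\hat r_0$ rows as the algebraic rows of $\hat L$ at time $n$, the next $\hat r_1$ as its first order rows at time $n-1$, and the rest as its second order rows at time $n-2$. By the claim, every $E_n$ is nonsingular. Moreover, $\|\hat L\|\lesssim1$, and $\hat L=UL$ with $U$ of order $a+2$.

**Step 3: bounding the inverse.** We first expand $\phi\in\mathcal A[n,n+2]$ in the chosen rows. After subtracting its orthogonal projection onto $\mathcal K^2_{n+2}$, we are left with
$$
\psi=\psi'+\psi'',\qquad\psi'\in\mathcal A[n,n+1],\quad\psi''\in\mathcal A[n+1,n+2].
$$
Both spaces contain $\mathcal K^0_{n+1}=e_{n+1}(\operatorname{range}H_{n+1})^\perp$. So we may assume that $w=\psi'(n+1)$ lies in $\operatorname{range}H_{n+1}$. For the sequence $x\in\mathcal W_{n+1}$ given by (b),
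$$
\|w\|^2=\langle\psi',x\rangle=\langle\psi,x\rangle\le2\|\psi\|\,\|w\|/\tau.
$$
Since $\psi'(n)=\psi(n)$, it follows that $\|\psi'\|,\|\psi''\|\lesssim\|\phi\|/\tau$. Each of the two spaces has an orthonormal basis among the chosen rows. Thus $\phi$ has a coefficient vector of norm $\lesssim\|\phi\|/\tau$.

Next let $\phi=L^Te_ny$ be a combination of the rows of $L$ at time $n$. By (a), the functional $\langle\phi,\cdot\rangle$ on $\mathcal W_n$ is represented by a sequence $\chi$ supported in $\{n,n+1\}$, with $\|\chi\|\le3\kappa\|\phi\|$. Then $\phi-\chi\in\mathcal A[n,n+2]$. Like $\phi$, the sequence $\chi$ is orthogonal to $\mathcal V_n$, so $\chi\in\mathcal A[n-1,n+1]$ by (c).

We expand both parts. The chosen rows are linearly independent, so the resulting coefficients depend linearly on $y$. We obtain
$$
L=W\hat L,\qquad\|W\|\lesssim\kappa/\tau,
$$
where $W$ has at most six nonzero block diagonals.

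Thus $L^{-1}W$ is a bounded left inverse of $\hat L$ with finite look-ahead. For finitely supported $g$, the forward solution of $\hat Lx=g$ satisfies $x=L^{-1}Lx=L^{-1}Wg\in\ell^2$. The range of $\hat L$ is therefore dense as well as closed. Hence $\hat L$ is well-posed and $\|\hat L^{-1}\|\lesssim\kappa^2/\tau$.

If $i=j$, then $i_n=j_n=j$ and $N_n=0$. We may take $\chi=0$, and the basis of $\mathcal K^o_m$ is placed at time $m-o$. The expansion of $\phi$ then uses only rows at times $n,n+1,n+2$, so $U^{-1}=W$ has order two. ∎

An arbitrary small perturbation can destroy the finite look-ahead. Causal factors preserve it, but introduce backward shifts. The next lemma removes these again.

**Lemma 4.2.** *For each $k$ there are $\delta_k,K_k>0$ with the following property. Let $L$ be well-posed of order $k$, with $\|L\|\le2$ and $\|L^{-1}\|\le2\kappa$, where $\kappa\ge1$. Let $Q$ be causal with $\|Q-I\|\le\varepsilon\le\delta_k\kappa^{-2}$. Then there is an operator $\Gamma$ such that $\Gamma-I$ is strictly causal, $\|\Gamma-I\|\le1/2$, and*
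$$
\tilde L:=QL\Gamma
$$
*is a well-posed difference operator of order $k$ with $\|\tilde L-L\|\le K_k\kappa\varepsilon$. The look-ahead of the inverse and the number $r$ are preserved, and $\|\tilde L^{-1}\|\le2\|L^{-1}\|$.*

*Proof.* The operator $M=QL$ has look-ahead $k$, and $\|M-L\|\le2\varepsilon$. By Lemma 2.3 and a Neumann series, $P_nM:\ell^2_n\to\ell^2_n$ has a right inverse $R_n$ with $\|R_n\|\le4\kappa$. Define the columns of $\Gamma$ by
$$
\Gamma e_nw=e_nw-R_{n+1}P_{n+1}Me_nw.
$$
Since $P_{n+1}Le_nw=0$, the second term has norm at most $8\kappa\varepsilon\|w\|$.

The sequence $M\Gamma e_nw$ vanishes after time $n$ by construction, and before time $n-k$ because $M$ has look-ahead $k$. Its distance from $Le_nw$ is $\lesssim\kappa\varepsilon\|w\|$. These columns therefore define a difference operator $\tilde L$ of order $k$ with $\|\tilde L-L\|\le K_k\kappa\varepsilon$.

For small $\delta_k$, this distance is at most $1/(2\|L^{-1}\|)$, and $\Gamma-I=M^{-1}(\tilde L-M)$ has norm at most $1/2$. The Neumann series for $Q^{-1}$ and $\Gamma^{-1}$ are causal. So $\tilde L^{-1}=\Gamma^{-1}L^{-1}Q^{-1}$ has the look-ahead of $L^{-1}$. Lemma 2.3 gives the claim on $r$. ∎

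We return to $k=2$ and $\|L\|=1$. Given matrices $X_n$ with $\sup\|X_n\|$ at most a small absolute multiple of $\kappa^{-2}$, put
$$
(Jg)(n)=g(n)-X_ng(n-1).
$$
Lemma 4.2 with $Q=J^{-1}$ yields $J\tilde L=L\Gamma$. Let $\tilde{\mathcal V}_n$ and $\tilde H_n$ belong to $\tilde L$. The space $\mathcal R_n=L\mathcal V_{n+1}$ has dimension $r$ and consists of sequences supported in $\{n-1,n\}$. Define
$$
\Lambda_n:\mathcal R_n\to\mathbb R^d,\qquad \Lambda_nf=f(n)+X_nf(n-1).
$$

**Lemma 4.3.** *For all $n$ and $l\ge1$, we have $\sigma_l(\Lambda_n)\lesssim\kappa\,\sigma_l(\tilde H_n)$ and $\sigma_l(\tilde H_n)\lesssim\kappa\,\sigma_l(\Lambda_n)$.*

The proof is given in Appendix A. Since $\Lambda_n$ involves only the single matrix $X_n$, the singular values at different times can now be adjusted independently.

**Theorem 4.4.** *There is an absolute constant $\delta\in(0,1/2]$ with the following property. Let the block sizes satisfy $2\hat r_2+\hat r_1\ge r$, and suppose that*
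$$
\overline s_{d-\hat r_0+1}\le\eta\le\delta\kappa^{-3},\qquad \sigma:=\underline s_{\,r-\hat r_2}+\eta>0.
$$
*Then there are a well-posed second order operator $\tilde L$ and a well-posed strangeness-free operator $\hat L=U\tilde L$ with these block sizes, such that $U$ has order $a+2$ and*
$$
\|\tilde L-L\|\lesssim\kappa^2\eta,\qquad \operatorname{cond}(\hat L)\lesssim\frac{\kappa^5}{\sigma}.
$$
*As a reduction of $L$, the system $\hat Lx=Uf$ has error $\lesssim\kappa^4\eta$. If it is complete, it has the same solutions as $\tilde Lx=f$ on every half-line $n\ge n_0$.*

*Proof.* Fix $n$. Let $\beta_1\ge\dots\ge\beta_r$ be the singular values of the map $f\mapsto f(n)$ on $\mathcal R_n$, with orthonormal right singular vectors $f_1,\dots,f_r$. Then $f_l(n)=\beta_lv_l$ with orthonormal vectors $v_l$ for $l\le\min(r,d)$, and $f_l(n)=0$ for $l>d$. The vectors $f_l(n-1)$ are consequently mutually orthogonal, with lengths $\alpha_l=(1-\beta_l^2)^{1/2}$.

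If all $X_m$ vanish, then $\tilde L=L$. So Lemmas 4.3 and 2.3 give, with an absolute constant $K\ge1$,
$$
\kappa^{-2}s_l(n)\lesssim\beta_l\le K\kappa\,s_l(n).
$$
Put $\varepsilon=2K\kappa\eta\le2K\delta\kappa^{-2}$, so that $\varepsilon\le1$ for small $\delta$. For $l>j$ we have $\beta_l\le\varepsilon/2$, and hence $\beta_l\le\varepsilon\alpha_l$. Define
$$
X_nf_l(n-1)=\begin{cases}\varepsilon\alpha_lv_l,&l\le j,\\-f_l(n),&l>j,\end{cases} \tag{4.1}
$$
and let $X_n$ vanish on the orthogonal complement of the vectors $f_l(n-1)$. The right hand sides are mutually orthogonal and have lengths at most $\varepsilon\alpha_l$. Thus $X_n$ is well defined and $\|X_n\|\le\varepsilon$. Lemma 4.2 provides $\tilde L$ with $\|\tilde L-L\|\lesssim\kappa^2\eta$.

By (4.1),
$$
\Lambda_nf_l=(\beta_l+\varepsilon\alpha_l)v_l\quad(l\le j),\qquad\Lambda_nf_l=0\quad(l>j).
$$
Here $\beta_l+\varepsilon\alpha_l\ge\max(\beta_l,\varepsilon)$, and $i\le\min(j,r)$. So $\Lambda_n$ has rank at most $j$, and $\sigma_i(\Lambda_n)\gtrsim\kappa^{-2}\sigma$ if $i\ge1$.

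By Lemma 4.3, $\tilde H_n$ has rank at most $j$ and at least $i$ singular values $\ge\tau$, where $\tau$ is a small absolute multiple of $\kappa^{-3}\sigma$. Since $\sigma\le2\kappa$ and $\operatorname{cond}(\tilde L)\lesssim\kappa$, we may assume that $\tau\le1/(2\operatorname{cond}(\tilde L))$. Lemma 4.1, applied to $\tilde L/\|\tilde L\|$, gives $\hat L$.

The reduced system has the solution $\tilde L^{-1}f$. Its error is therefore at most $2\kappa^2\|\tilde L-L\|$. In the complete case both $U$ and $U^{-1}$ are difference operators, which proves the last claim. ∎

Theorems 3.2 and 4.4 determine the attainable accuracy for each individual system.

**Corollary 4.5.** *Let $0<\sqrt u\le\delta\kappa^{-3}$, and put*
$$
\Delta:=\min\Big\{\sqrt u,\ \min_{r/2\le j\le\min(r,d)}\Big(\overline s_{j+1}+\frac{u}{\underline s_j}\Big)\Big\},
$$
*where $u/0=\infty$. Every complete reduction with error $\eta$ satisfies $\eta+u\rho\ge\Delta/4$. Some complete reduction satisfies*
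$$
\eta+u\operatorname{cond}(\hat L)\lesssim\kappa^5\Delta\le\kappa^5\sqrt u.
$$

*Proof.* The block sizes of complete reductions are $(r-j,\,2j-r,\,d-j)$, with $j$ in the stated range.

The lower bound is clear if $\eta\ge1/2$. Otherwise (3.1) gives $\eta\ge\overline s_{j+1}$ and $\rho\ge1/(2\underline s_j+2\eta)$. If $\eta\le\underline s_j$, then $\eta+u\rho\ge\overline s_{j+1}+u/(4\underline s_j)$. If $\eta>\underline s_j$, then $\eta+u\rho\ge\eta+u/(4\eta)\ge\sqrt u$.

For the upper bound we use Theorem 4.4. If $\Delta<\sqrt u$, take a minimizing $j$ and the parameter $\overline s_{j+1}$. Otherwise take the parameter $\sqrt u$ and $j=\min(r,d)$, for which $\overline s_{j+1}=0$. ∎

**Corollary 4.6.** *A reduction with error zero and $\operatorname{cond}(\hat L)\lesssim\kappa^3$ exists*

i) *with defect zero, if $L$ has first order;*

ii) *with defect at most $\lfloor d/2\rfloor$, if $L$ has constant coefficients.*

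*Proof.* We apply Lemma 4.1 with $\tau=1/(2\kappa)$.

i) If all $A_n$ vanish, the proof of (2.4) gives $\|x\|\le\kappa\|x(n)\|$ on $\mathcal V_n$. So we may take $i=j=r$.

ii) All $H_n$ have the same number $i_0$ of singular values $\ge\tau$. Suppose that $2i_0<r$. Then there is a nonzero $x\in\mathcal V_n$ such that $x$ and $P_{n+1}x$ are orthogonal to the first $i_0$ right singular vectors of $H_n$ and $H_{n+1}$, respectively. This gives $\|[x]_n\|\le\sqrt2\,\tau\|x\|$, contrary to (2.4). Hence we may take $i=\lceil r/2\rceil$ and $j=\min(r,d)$. The corresponding block sizes are nonnegative, and $j-i\le\lfloor d/2\rfloor$. ∎

**Remark 4.7.** i) By Corollary 3.3, the number $\lfloor d/2\rfloor$ cannot be lowered.

ii) The upper bounds show that well-conditioned forms exist. They are not a rounding error analysis of a program that computes them. The lower bounds apply to the output of any such program.

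## 5. Systems of higher order

A strangeness-free system of order $k$ has $\hat r_o$ rows of order $o$ for $o=0,\dots,k$. The coefficients of $x(n)$ in the rows of order $o$ at time $n-o$, taken over all $o$, must form a nonsingular matrix. Such a system has $\sum_o o\,\hat r_o$ degrees of freedom. One might expect a further factor $1/\eta$ in the condition number for each additional order. This does not happen.

**Theorem 5.1.** *Let $L$ be well-posed of order $k$, with $\|L\|=1$ and $\operatorname{cond}(L)=\kappa$. Let $0<\eta\le1/(2\kappa)$. Then there are a well-posed operator $\tilde L$ of order $k$ and a well-posed strangeness-free operator $\hat L=U\tilde L$ with $r$ degrees of freedom, both possibly time-varying, such that*
$$
\|\tilde L-L\|\le\eta,\qquad\operatorname{cond}(\hat L)\le K(k,\kappa)/\eta.
$$
*Both $U$ and $U^{-1}$ are difference operators, and $K(k,\kappa)$ depends only on $k$ and $\kappa$.*

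*Proof.* In this proof, implied constants may depend on $k$ and $\kappa$. We perform block elimination along the diagonal singled out by the Fredholm index; see [7] for this choice of diagonal.

Number the scalar components at time $n$ by $nd,\dots,nd+d-1$. Let $\Pi_p$ project onto the space $\mathcal Y_p$ of sequences supported on components $\ge p$. By Lemma 2.3,
$$
T_p(L):=\Pi_pL:\mathcal Y_{p+r}\to\mathcal Y_p
$$
has Fredholm index zero. Put $\gamma_p(L)=\inf_{\|x\|=1}\|T_p(L)x\|$. Call $p$ a *cut* if $p$ or $p+r$ is divisible by $d$. With $b=(k+1)d$, the cuts fall into at most $4(k+1)$ residue classes modulo $2b$.

**Step 1: one class of cuts.** In this step we assume only $\|L\|\le2$ and $\|L^{-1}\|\le2\kappa$. Fix a class and a small $\varepsilon>0$. Let $p$ belong to the class.

Since $r\le kd$, the rows of $L$ numbered $\ge p+b$ involve only components $\ge p+r$. So $\Pi_{p+b}L:\mathcal Y_{p+r}\to\mathcal Y_{p+b}$ has the right inverse $\Pi_{p+r}L^{-1}$. Its index is $b$, so its kernel $\mathcal N$ has dimension $b$.

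Each $f\in L\mathcal N$ is supported in the window $[p-b,p+b)$. Denote its two halves by $f_-$ and $f_+$. The construction in the first case of (4.1), applied to all $b$ singular vectors of $f\mapsto f_+$, gives a matrix $X_p$ with
$$
\|X_p\|\le\varepsilon,\qquad\|f_++X_pf_-\|\ge\varepsilon\|f\|\quad(f\in L\mathcal N).
$$
The windows of one class are disjoint. Let $Q$ add $X_pf_-$ to $f_+$ in each of them. Then $Q$ is causal, commutes with $\Pi_{p+b}$, and satisfies $\|Q-I\|\le\varepsilon$.

Let $x\in\mathcal Y_{p+r}$ and $t=\|\Pi_pQLx\|$. Then $\|\Pi_{p+b}Lx\|\lesssim t$. Hence $x=x_0+x_1$ with $x_0\in\mathcal N$ and $\|x_1\|\lesssim t$. It follows that
$$
\varepsilon\|Lx_0\|\le\|\Pi_pQLx_0\|\lesssim t,
$$
and so $\|x\|\lesssim t/\varepsilon$.

The factor $\Gamma$ of Lemma 4.2 maps $\mathcal Y_{p+r}$ into itself and is bounded below by $1/2$. Thus $L'=QL\Gamma$ is well-posed of order $k$, has $r$ degrees of freedom, and satisfies
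$$
\|L'-L\|\lesssim\varepsilon,\qquad\gamma_p(L')\gtrsim\varepsilon\quad\text{for all $p$ in the class.}
$$

**Step 2: all cuts.** Treat the classes one after another, with $\varepsilon=\theta\eta,\theta^2\eta,\dots$. Each $\gamma_p$ is 1-Lipschitz in the operator. If $\theta=\theta(k,\kappa)$ is small enough, the total perturbation is at most $\eta$, so the assumptions of Step 1 persist. For such $\theta$ we can also ensure that the later steps reduce each bound already obtained by at most one half. We arrive at $\tilde L$ with $\gamma_p(\tilde L)\gtrsim\eta$ at every cut.

**Step 3: elimination.** At every cut, $T_p=T_p(\tilde L)$ is now invertible. The operator
$$
\Omega_p=\tilde L^TT_p^{-T}\Pi_{p+r}
$$
is the projection onto $\tilde L^T\mathcal Y_p$ along $\mathcal Y_{p+r}^\perp$, and $\|\Omega_p\|\lesssim1/\eta$.

As $p$ grows, the ranges decrease and the kernels increase. For consecutive cuts $p<q$, the difference $\Omega_p-\Omega_q$ therefore projects onto
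$$
\mathcal K_p=\tilde L^T\mathcal Y_p\cap\mathcal Y_{q+r}^\perp.
$$
Since $T_p$ is invertible, the elements of $\mathcal K_p$ are parametrized bijectively by their components $p+r,\dots,q+r-1$. Take an orthonormal basis of $\mathcal K_p$ as the rows $p,\dots,q-1$ of $\hat L$.

Write $r=hd+d'$ with $0\le d'<d$. At each time this gives $d-d'$ rows of order $h$ and $d'$ rows of order $h+1$. The leading matrices are block triangular with nonsingular diagonal blocks. Thus $\hat L$ is strangeness-free with $r$ degrees of freedom, and $\|\hat L\|\lesssim1$. Its rows at time $n$ lie in $\tilde L^T\ell^2_n$, so $U=\hat L\tilde L^{-1}$ is a difference operator.

Let $\phi$ be a combination of the rows of $\tilde L$ at time $n$. Then $\Omega_{nd}\phi=\phi$ and $\Omega_{nd+b}\phi=0$. Telescoping over the cuts in between gives $\tilde L=W\hat L$, where $W$ has order $k$ and $\|W\|\lesssim1/\eta$. As in Step 3 of Lemma 4.1, $\hat L$ is well-posed with inverse $\tilde L^{-1}W$, and $U^{-1}=W$. ∎

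**Remark 5.2.** The order $1/\eta$ is optimal for every $k\ge2$. Take (2.1) with $\varepsilon_n=3\eta$ and $\eta\le1/4$. A form with two degrees of freedom has order at most two, and a perturbation of size $\eta$ causes an error of at most $2\eta$. Theorem 3.2 then gives $\operatorname{cond}(\hat L)\ge\rho\ge1/(10\eta)$.

## 6. Conclusion

For well-posed square SiDEs of second order, the singular values $s_i(n)$ determine how accurately a strangeness-free form can represent the equation, up to powers of its condition number. Orthogonal transformations do not remove the difficulty: a perfectly conditioned system can lose half of the digits in every complete reduction. The loss is absent at first order, and its exponent does not grow with the order. We have not tried to optimize the powers of $\kappa$. Matching bounds for rectangular systems and for descriptor systems with feedback remain open.

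## Appendix A. Proof of Lemma 4.3

We use a consequence of the minimax principle for singular values [9]. Let $S$ and $T$ be linear maps defined on $r$-dimensional Euclidean spaces, with $\|T\|\le2$. Suppose that a linear map $\Phi$ from the domain of $S$ to the domain of $T$ satisfies
$$
\|T\Phi x\|\le\alpha\|Sx\|,\qquad\|x\|\le\|\Phi x\|+\alpha\|Sx\|. \tag{A.1}
$$
Then $\sigma_l(T)\le4\alpha\,\sigma_l(S)$.

This is clear if $l>r$ or $\alpha\sigma_l(S)\ge1/2$. Otherwise, take a subspace of dimension $r-l+1$ on which $\|Sx\|\le\sigma_l(S)\|x\|$. On it, $\|x\|\le2\|\Phi x\|$. So its image under $\Phi$ has the same dimension, and $T$ has norm at most $2\alpha\sigma_l(S)$ on that image.

It remains to verify (A.1) in both directions with $\alpha\lesssim\kappa$. Recall that $J\tilde L=L\Gamma$ and $\|\tilde L^{-1}\|\le2\kappa$. The operators $J,\Gamma,\Gamma^{-1},\tilde L$ have norm $\lesssim1$.

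**From $\tilde H_n$ to $\Lambda_n$.** Let $x\in\tilde{\mathcal V}_n$ and $g=\tilde Lx$. Then $g$ is supported in $\{n-2,n-1\}$, and $\|g(n-2)\|\lesssim\|x(n)\|$. The sequence $\Gamma x\in\ell^2_n$ has the value $x(n)$ at time $n$. Therefore
$$
f:=LP_{n+1}\Gamma x=Jg-Le_nx(n).
$$
The right hand side vanishes after time $n$, so $f\in\mathcal R_n$. Moreover,
$$
\|f-Je_{n-1}g(n-1)\|\lesssim\|x(n)\|.
$$
The sequence $Je_{n-1}g(n-1)$ has the values $g(n-1)$ and $-X_ng(n-1)$ at times $n-1$ and $n$. Hence
$$
\|\Lambda_nf\|\lesssim\|x(n)\|,\qquad\|x\|\le2\kappa\|g\|\lesssim\kappa\|f\|+\kappa\|x(n)\|.
$$
Thus (A.1) holds for $S=\tilde H_n$ and $T=\Lambda_n$, with $\Phi x$ a suitable absolute multiple of $\kappa f$.

**From $\Lambda_n$ to $\tilde H_n$.** Let $f=Lv$ with $v\in\mathcal V_{n+1}$, and put
$$
x=P_n\tilde L^{-1}e_{n-1}f(n-1)\in\tilde{\mathcal V}_n.
$$
We have $f=Je_{n-1}f(n-1)+e_n\Lambda_nf$. Apply $P_n\Gamma^{-1}L^{-1}=P_n\tilde L^{-1}J^{-1}$ to this identity. Since $\Gamma^{-1}v\in\ell^2_{n+1}$, we obtain
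$$
\|x-\Gamma^{-1}v\|\lesssim\kappa\|\Lambda_nf\|.
$$
As $\Gamma^{-1}v$ vanishes at time $n$, it follows that
$$
\|x(n)\|\lesssim\kappa\|\Lambda_nf\|,\qquad\|f\|\le\|v\|\lesssim\|x\|+\kappa\|\Lambda_nf\|.
$$
Thus (A.1) holds for $S=\Lambda_n$ and $T=\tilde H_n$, with $\Phi f$ a suitable absolute multiple of $x$. ∎
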